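\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\past}{past}
\DeclareMathOperator{\topk}{top}
\DeclareMathOperator{\anchor}{anchor}
\DeclareMathOperator{\spine}{spine}
\DeclareMathOperator{\tip}{tip}
\DeclareMathOperator{\lock}{lock}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\vote}{vote}
\DeclareMathOperator{\base}{base}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}

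\title{The Least Time to Consensus in a Blockchain:\\
\large Asymptotically Optimal Confirmation under Random Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to first order as $\eps\to0$, the least expected time in which a proof-of-work blockchain can confirm a payment with reversal probability at most $\eps$. The minimum is over all protocols in which a node computes its blocks and its ledger from its current view and its clock. Mining rates are constant and known, delays are i.i.d.\ with an arbitrary known law, and the adversary is worst-case. If honest blocks with finite delay arrive at rate $\alpha$ and all other blocks at rate $\beta\in(0,\alpha)$, the answer is
\[
\frac{\log(1/\eps)}{\alpha\log(\alpha/\beta)-\alpha+\beta}.
\]
The size of the finite delays does not enter, even when their mean is infinite. The optimum is attained by an explicit heaviest-subtree protocol in which a slow longest chain breaks near-ties. The Nakamoto rule misses it whenever finite nonzero delays occur. For every protocol, a deadline that is met with probability $1-\eps$ is asymptotically more than twice as long.
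\end{abstract}

\section{Introduction}

A blockchain is useful for payments or for supply chains only if its records become reliable quickly. With such applications in mind, Dey, Gopalan and Subramanian~\cite{DGS} studied the \emph{time to consensus} of a Nakamoto blockchain whose blocks suffer random, unbounded delays. They compare it to the settlement guarantee of a credit card, and use it to assess Bitcoin's ``6 Blocks Rule.''

Their time to consensus is a last passage time for one particular protocol. A merchant cannot observe it, and a designer is not bound to that protocol. In this paper we address the question behind their analysis: given the mining rates and the delay law, how long must a merchant wait under the \emph{best possible} protocol?

\subsection{Blockchain Protocols}

In~\cite{DGS,DG}, a blockchain is a directed acyclic graph (DAG) grown by a fixed \emph{attachment rule}, which each miner applies to an outdated copy of the graph. Two more rules are needed to process payments. A \emph{ledger rule} turns a graph into an ordered list of payments, and a \emph{confirmation rule} tells the merchant when to rely on that list. Bitcoin attaches each block to a longest chain, reads the ledger along a longest chain, and confirms after six blocks. We optimize over all three rules.

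\subsection{Delays and Adversaries}

Delay harms the longest chain because concurrent honest blocks occupy the same height, so part of the honest work is wasted. The heaviest-subtree rule GHOST~\cite{SZ} counts all of this work. When blocks are fast, however, an adversary can keep two subtrees balanced and stall the decision~\cite{NG,GHAST}. The known remedy is to let only rare blocks count, but then the adversary needs to be lucky only a few times to overturn a decision. The difficulty is to count every block and still end every tie, against any minority adversary and at any block rate.

\subsection{Contributions of This Work}

We measure time so that blocks arrive at total rate one. Let $\alpha<1$ be the rate of honest blocks with finite delay, let $\beta=1-\alpha$, and write
\[
D(a\|b):=a\log(a/b)-a+b,\qquad D:=D(\alpha\|\beta),\qquad \ell:=\log(1/\eps).
\]
Thus $D$ is the relative entropy rate between two Poisson processes. Throughout, delays are i.i.d., the attachment and ledger rules use only a node's current view and clock, and the rates and the delay law are known and stay fixed as $\eps\to0$. The precise model is in Section~\ref{sec:model}.

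\subsubsection{Results from the Stylized Bitcoin Model}

Suppose that $\alpha>1/2$. Every protocol with reversal probability at most $\eps$ has worst-case expected confirmation time at least $(\ell-2\log\ell)/D-O(1)$ (Theorem~\ref{thm:lower}). A deadline that is met with probability $1-\eps$ must be at least $(1-o(1))\ell/(\sqrt\alpha-\sqrt\beta)^2$, which is more than twice as long (Proposition~\ref{prop:deadline}). The attacks behind these bounds use only zero and infinite delays, as in the stylized Bitcoin model of~\cite{DGS}.

\subsubsection{General Results}

Our main result is that the first bound is attained, to first order, for \emph{every} delay law with $\alpha>1/2$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). If the finite delays are bounded, the optimum is $\ell/D+O(\log\ell)$, and their size enters our bounds only through an additive constant. That constant is large, so the result identifies a limit and is not a proposal for deployment. In contrast, as soon as finite nonzero delays occur, no confirmation rule makes the Nakamoto rule optimal (Proposition~\ref{prop:nakamoto}).

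In our protocol every block casts one vote. A subtree that leads by more than a constant $K$ must be followed. Where the lead is smaller, miners follow a slow longest chain. Safety then rests on the votes alone, which gives the exact constant $D$. The slow chain is needed only for progress: a potential function shows that overruling it costs the adversary at least $K$.

\subsection{Related Literature}

For the Nakamoto rule with bounded delays, the security threshold is known~\cite{Dembo,GKR}. The risk of waiting for $k$ blocks was computed without delay in~\cite{Rosenfeld,GPM} and bounded with delay by Guo and Ren~\cite{GR}, and Cao and Guo~\cite{CG2} found an optimal attack. Random delays are treated in~\cite{SGH,DUA,DGS}. That the elapsed time carries information about the risk was observed in~\cite{SZ,GPM}. These works analyze a given attachment rule.

Faster protocols for bounded delays include Prism~\cite{Prism}, HotPoW~\cite{KB} and GHAST~\cite{GHAST}. GHAST is the closest to ours. It tolerates any minority adversary at high block rates, and its worst-case guarantee is of order $\Delta\log(1/\eps)$ for a delay bound $\Delta$, with faster confirmation when no attack is visible. We borrow from it the use of a heaviest-subtree rule inside a DAG, of choices determined by a block's past, and of an embedded slow chain. GHAST uses its slow chain as a timer and reweights blocks when under attack, whereas we never change the weights. To our knowledge, the optimal constant over all protocols has not been determined before for any nontrivial delay law, including a constant delay.

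Several tools are taken from earlier work. The lower bound combines a simulation argument, as in Pass and Shi~\cite{PS2}, with Wald's change of measure~\cite{Wald}. The pivots of Section~\ref{sec:anchors} come from~\cite{PS1,Dembo}. Our potential is a relative of the reach and margin of~\cite{Blum} and of their GHOST analogues~\cite{GMR}. Counting late honest blocks as adversarial is a device from~\cite{GR,CG1}.

\section{Lower Bounds from the Stylized Bitcoin Model}

\subsection{Model}\label{sec:model}

The root is block $0$. Blocks $1,2,\dots$ are mined at the points $T_1<T_2<\cdots$ of a unit-rate Poisson process, and $N_t$ is the number mined by time $t$. Block $n$ has three independent marks, i.i.d.\ in $n$. The first is $\omega_n\sim\mathrm{Ber}(p)$ with $0<p<1$, and the block is \emph{honest} if $\omega_n=1$. The others are a \emph{delay} $\xi_n\in[0,\infty]$ and a \emph{hash} $U_n$, uniform on $[0,1]$. Put
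\[
\alpha:=p\pr(\xi<\infty),\qquad \beta:=1-\alpha .
\]

An \emph{item} is a block or a payment. A payment is a label in $[0,1]$. Each block other than the root references finitely many existing items, including at least one block, and may carry arbitrary data. Its hash is revealed after these are fixed. We write $\past(b)$ for the set of items other than $b$ that can be reached from $b$. A \emph{view} is a finite set of existing items that contains the root and the past of each of its blocks.

The merchant's view $O_t$ is nondecreasing and right-continuous in $t$, with $O_t=\{0\}$ for $t<0$. The adversary chooses this view and the view of each honest miner, subject to two conditions for every honest block $n$:
\begin{itemize}
\item[(D1)] the view of its miner contains $O_t$ for all $t<T_n-\xi_n$;
\item[(D2)] if $\xi_n<\infty$, then $n\in O_{T_n+\xi_n}$.
\end{itemize}
The adversary also chooses the contents of the blocks that are not honest, and may create payments. It knows the whole history, and learns $\omega_n$ and $\xi_n$ at time $T_n$.

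At a fixed time $s\ge0$ a payment enters the merchant's view. A \emph{protocol} consists of three measurable rules.
\begin{itemize}
\item The \emph{attachment rule} computes the references and data of an honest block from its miner's view, the time, and fresh randomness.
\item The \emph{ledger rule} computes, from a view and the time, an ordered list of payments in that view. Of two conflicting payments, the earlier one in the list is the valid one.
\item The \emph{confirmation rule} is a stopping time $\tau\ge s$ for the merchant's observations. At time $\tau$ the merchant names an initial segment $\Lambda$ of the ledger of $O_\tau$ that contains the payment.
\end{itemize}
The rules can read labels, references, data and hashes. They cannot read the index or the true mining time of a block.

A \emph{reversal} occurs if the ledger of $O_t$ does not begin with $\Lambda$ for some $t\ge\tau$. A protocol is \emph{$\eps$-safe} if a reversal has probability at most $\eps$ for every $s$, every payment and every adversary. Its \emph{latency} is the supremum of $\E(\tau-s)$ over the same choices. Our object of study is
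\[
\cL(\eps):=\text{the infimum of the latencies of all $\eps$-safe protocols}.
\]
Below, $c$ and $C$ denote positive constants that never depend on $\eps$, $s$ or the adversary.

\begin{remark}
This is the model of~\cite{DGS}, with delays measured in time instead of in blocks and with one block per mining event. In addition, the adversary may deliver items early and selectively, and may delay the merchant. The usual network with delay bound $\Delta$ satisfies (D1) and (D2) with $\xi\equiv\Delta$, any honest node being the merchant.
\end{remark}

\subsection{Mean Confirmation Time}

Let $s=0$ and let the payment $x$ be uniform on $[0,1]$. In the \emph{quiet execution}, the payment and all honest blocks with finite delay are delivered at once to the merchant and to the miners of such blocks, and nothing else is shown to them. The merchant's view then grows at rate $\alpha$.

The remaining blocks arrive independently at rate $\beta$. The adversary uses them to build a \emph{shadow execution} from the root, with an independent uniform payment $x'$ in place of $x$. It applies the attachment rule to its own blocks, and it shows only the shadow execution to miners with infinite delay. The two executions are independent, and their laws differ only in the rate. We say that the adversary \emph{merges} them at time $t$ if it adds the shadow execution to $O_t$ and continues quietly from the union.

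\begin{lemma}\label{lem:merge}
Suppose that the adversary merges on an event $E$, and that, given $E$ and the merging time, the two executions up to that time are exchangeable. Then with probability at least $\pr(E)/2$, the event $E$ occurs and the merchant's ledger fails to begin with $x$ at arbitrarily late times.
\end{lemma}

\begin{proof}
The future depends only on the merging time and on the union, which is unchanged when the executions are swapped. So, given $E$, the ledger is as likely to begin with $x'$ at all large integer times as it is to begin with $x$ at all large integer times. These events are disjoint.
\end{proof}

\begin{theorem}\label{thm:lower}
If $\alpha>1/2$, every $\eps$-safe protocol with latency $\mu<\infty$ satisfies
\[
\eps\ge \frac{e^{-D(\mu+1)}}{2e^2(\mu+2)^2}.
\]
Consequently $\cL(\eps)\ge(\ell-2\log\ell)/D-C$ for $\eps\le1/e$. If $\alpha\le1/2$, then $\cL(\eps)=\infty$ for all $\eps<1/2$.
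\end{theorem}

\begin{proof}
Let $\alpha>1/2$. In the quiet execution, let $\sigma:=\lfloor\tau\rfloor+1$, let $M$ be the number of its blocks mined by time $\sigma$, and put $\pi(j,k):=\pr(\sigma=j,M=k)$. Define $\sigma'$ and $M'$ by applying the same confirmation rule to the shadow execution.

The event $\{\sigma=j,M=k\}$ is determined by time $j$. On paths with $k$ blocks in $(0,j]$, the law of the shadow execution has the constant density
\[
z(j,k):=(\beta/\alpha)^k e^{(\alpha-\beta)j}
\]
with respect to that of the quiet one. Hence $\pr(\sigma'=j,M'=k)=\pi(j,k)z(j,k)$. Moreover, given $(\sigma,M)=(\sigma',M')=(j,k)$, the two executions up to time $j$ are i.i.d.

Let the adversary merge at time $\sigma$ if $(\sigma,M)=(\sigma',M')$. The merchant has already confirmed by then, and $\Lambda$ begins with $x$, the only payment in $O_\tau$. By Lemma~\ref{lem:merge} and Jensen's inequality,
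\[
2\eps\ge\sum_{j,k}\pi(j,k)^2z(j,k)
\ge\exp\bigl(\E\log\pi(\sigma,M)+\E\log z(\sigma,M)\bigr).
\]
Wald's identity gives $\E M=\alpha\E\sigma$, so $\E\log z(\sigma,M)=-D\E\sigma\ge-D(\mu+1)$. A positive integer variable with mean $m$ has entropy at most $\log(em)$. Applied to $\sigma$ and $M+1$, this gives $-\E\log\pi(\sigma,M)\le2\log(e(\mu+2))$, and the first claim follows. For the second, we may assume $\mu\le\ell/D$, and then $\log(\mu+2)\le\log\ell+C$.

If $\alpha\le1/2$, the adversary discards blocks at random so that the shadow execution also has rate $\alpha$. If the latency is finite, both executions confirm almost surely. Merging at $\max(\sigma,\sigma')$ causes a reversal with probability at least $1/2$.
\end{proof}

\subsection{Confirmation by a Deadline}

\begin{proposition}\label{prop:deadline}
Let $\alpha>1/2$. Suppose that an $\eps$-safe protocol confirms before time $t_\eps$ with probability at least $1-\eps$ in the quiet execution. Then, as $\eps\to0$,
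\[
t_\eps\ge\frac{(1-o(1))\,\ell}{(\sqrt\alpha-\sqrt\beta)^2}.
\]
Moreover, $D>2(\sqrt\alpha-\sqrt\beta)^2$.
\end{proposition}

\begin{proof}
Merge at time $t=t_\eps$ if the two executions have the same number of blocks. Given that number, they are i.i.d. On the event in Lemma~\ref{lem:merge}, either $\tau\ge t$ or a reversal occurs. Therefore
\[
4\eps\ge e^{-t}\sum_{k\ge0}\frac{(\alpha\beta t^2)^k}{k!^2}\ge\frac{c}{1+t}\,e^{-(\sqrt\alpha-\sqrt\beta)^2t},
\]
by Stirling's formula for the term $k=\lfloor\sqrt{\alpha\beta}\,t\rfloor$. For the last claim put $\rho=\sqrt{\beta/\alpha}<1$. The difference of the two sides is $\alpha(-2\log\rho-3+4\rho-\rho^2)$. The expression in parentheses vanishes at $\rho=1$ and has derivative $-2(1-\rho)^2/\rho$.
\end{proof}

\subsubsection{Numerical Evaluation}

Without delays, the risk of Bitcoin's $k$-block rule is $(4\alpha\beta)^{k(1+o(1))}$ by~\cite[Theorem~1]{GR}, and $k$ honest blocks take mean time $k/\alpha$. The table shows the resulting decay rate of the risk per unit of waiting time, between the two rates found above.
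\begin{center}
\begin{tabular}{c|ccc}
$\alpha$ & $D$ & $k$-block rule: $-\alpha\log(4\alpha\beta)$ & deadline: $(\sqrt\alpha-\sqrt\beta)^2$\\\hline
$0.60$ & $0.0433$ & $0.0245$ & $0.0202$\\
$0.75$ & $0.324$ & $0.216$ & $0.134$\\
$0.90$ & $1.178$ & $0.919$ & $0.400$
\end{tabular}
\end{center}

\section{General Delays and Main Results}

From now on $\alpha>1/2$, and the law of $\xi$ is otherwise arbitrary.

\subsection{Attachment and Ledger Rules}\label{sec:protocol}

An honest block references everything in its miner's view. All further structure is computed from the DAG, using a number $\eta\in(0,1)$, positive integers $r$ and $L$, and
\[
K:=2rL.
\]
Ties between blocks are always broken in favor of the smaller hash.

\paragraph{Anchors.}
The \emph{keys} are the root, which has height $0$, and the blocks with $U_n\le\eta$. For a view $V$, let $\topk(V)$ be its highest key. The \emph{predecessor} of a key $b\ne0$ is $\topk(\past(b))$, and the height $h(b)$ exceeds that of the predecessor by one. Following predecessors from $b$ to the root gives the \emph{chain} of $b$. We let $\anchor(V)$ be the member of the chain of $\topk(V)$ with height
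\[
L\bigl\lfloor (h(\topk(V))-r)_+/L\bigr\rfloor .
\]

\paragraph{Votes.}
Each block $b\ne0$ will be given a \emph{parent} and a \emph{vote}, both blocks in $\past(b)$. The parents define a tree. We write $u\succeq v$ if $u=v$ or $u$ descends from $v$ in this tree, and we say that $b$ \emph{votes under} $v$ if $\vote(b)\succeq v$. Let $X$ be a finite set of non-root blocks; when $X$ is a view, we ignore its root and its payments.
\begin{itemize}
\item The \emph{weight} $w_X(v)$ is the number of blocks in $X$ that vote under $v$.
\item $\lead_X(v)$ is the largest minus the second largest weight of a child of $v$, missing children counting as $0$.
\item $\spine(X)$ is the path that starts at the root and moves to the heaviest child as long as that child has positive weight. Its last vertex is $\tip(X)$.
\item $\lock(X)$ is the first vertex $v$ of the spine with $\lead_X(v)\le K$.
\end{itemize}
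For a block $b$ with past $V$, we define recursively
\[
\mathrm{parent}(b):=\tip(V),\qquad
\vote(b):=\begin{cases}\anchor(V)&\text{if }\anchor(V)\succeq\lock(V),\\ \lock(V)&\text{otherwise.}\end{cases}
\]
This applies to adversarial blocks as well. We will use three immediate consequences. Every block votes under the lock of its past. A block that votes under $v$ has $v$ in its past, so it is mined after $v$. Finally, $\lock(X)\succeq a$ holds exactly when every non-root vertex on the path to $a$ has weight above $K$ and outweighs each of its siblings by more than $K$.

\paragraph{Ledger.}
Let $0,u_1,\dots,u_k=a$ be the tree path to $a$. The list $\Lambda(a)$ consists of the payments in $\past(u_1)$, then the new payments in $\past(u_2)$, and so on, each batch sorted by label. The ledger of $V$ is $\Lambda(\tip(V))$. It begins with $\Lambda(a)$ whenever $\lock(V)\succeq a$.

\subsection{Confirmation Rule and Main Result}\label{sec:confirm}

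The merchant picks a cutoff $y$ with $\alpha_y>1/2$, where
\[
\alpha_y:=p\pr(\xi<y),\quad \beta_y:=1-\alpha_y,\quad \theta:=\log(\alpha_y/\beta_y),\quad D_y:=D(\alpha_y\|\beta_y).
\]
A block $b$ that enters the merchant's view at time $t_b$ is \emph{timely} if $O_{t_b-2y}\subseteq\past(b)$. The \emph{date} $\phi(b)$ of a block is the largest integer $i\ge1$ with $O_i\subseteq\past(b)$, or $0$ if there is none. Dates do not decrease along tree paths from the root. For integers $0\le i\le t$ with $t\ge s$, put
\begin{equation}\label{eq:threshold}
\Theta(i,t):=\frac1\theta\Bigl(\ell+\kappa+(\alpha_y-\beta_y)(t-i)+2\log(t-i+2)+2\log(t-s+2)\Bigr),
\end{equation}
where $\kappa:=\theta+(\alpha_y-\beta_y)(3+e^\theta)y$.

A block $a\in O_t$ \emph{passes} at an integer time $t\ge s$ if its past contains the payment and every edge $(v,v')$ from parent to child on the tree path to $a$ satisfies
\begin{equation}\label{eq:test}
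w_{O_{t-y}}(v')-\#\{\text{timely blocks in $O_t$ voting under a sibling of }v'\}\ \ge\ K+\Theta(\phi(v),t).
\end{equation}
The merchant confirms at the first time that some block $a$ passes, and names $\Lambda(a)$.

\begin{theorem}\label{thm:main}
Fix $y_0$ with $\alpha_{y_0}>1/2$. There are parameters $\eta,r,L$, depending only on $y_0$ and $\alpha_{y_0}$, with the following property. For every $y\ge y_0$ and every $\eps\le1/e$, the protocol above is $\eps$-safe and has latency at most
\[
\frac{\ell+4\log\ell}{D_y}+C_y,
\]
where $C_y<\infty$ does not depend on $\eps$.
\end{theorem}

Only the confirmation rule depends on $\eps$ and $y$, so one blockchain serves every level of risk.

\begin{corollary}\label{cor:main}
For every delay law with $\alpha>1/2$,
\[
\lim_{\eps\to0}\frac{\cL(\eps)}{\log(1/\eps)}=\frac1{\alpha\log(\alpha/\beta)-\alpha+\beta}.
\]
If the finite values of $\xi$ are bounded, then $-2\log\ell-C\le D\cL(\eps)-\ell\le4\log\ell+C$ for $\eps\le1/e$.
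\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:main}. We have $D_y\to D$ as $y\to\infty$, and in the bounded case $D_y=D$ for large $y$.
\end{proof}

We now compare this with the Nakamoto rule, under which an honest block extends a longest chain and the ledger is read along a longest chain. Define $g$ by
\[
\frac1g:=\int_0^\infty\exp\Bigl(-p\int_0^z\pr(\xi\le u)\,du\Bigr)dz .
\]
This is the continuous-time form of the honest growth rate in~\cite{DG,DGS}. If $\pr(0<\xi<\infty)>0$, then $g<\alpha$. In that case either $g\le\beta$ or $D(g\|\beta)<D$.

\begin{proposition}\label{prop:nakamoto}
Combine the Nakamoto rule with any confirmation rule that makes it $\eps$-safe, where $\eps<1$. If $g\le\beta$, the latency is infinite. If $g>\beta$, it is at least $(1-o(1))\ell/D(g\|\beta)$ as $\eps\to0$.
\end{proposition}

\begin{proof}
Take $s=0$. The adversary gives honest blocks with finite delay to the merchant at once, and shows their miners only what (D1) requires. At time $z$ after an increase of the public height, the next increase has hazard rate $p\pr(\xi<z)$. The increases therefore form a delayed renewal process of rate $g$. Independently, the shadow execution is a chain that grows at rate $\beta$ and omits the payment. If $g\le\beta$, the shadow chain is the longer one at arbitrarily late times, so every confirmation can be reversed.

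Let $g>\beta$ and $0<\delta<1/2$. Put $t=(1-\delta)\ell/D(g\|\beta)$, and suppose that the latency is at most $(1-2\delta)\ell/D(g\|\beta)$. Fix $g'>g$. For small $\eps$, Markov's inequality and the law of large numbers show that, with probability at least $\delta/2$, we have $\tau<t$ and the public height at time $t$ is at most $g't$. The shadow chain is then longer than $g't$ with probability $e^{-(D(g'\|\beta)+o(1))t}$, in which case releasing it causes a reversal. For $g'$ close to $g$ and $\eps$ small, the product of these probabilities exceeds $\eps$, a contradiction.
\end{proof}

\section{Behavior of the Anchors, the Potential, and the Lock}

In this section we show that the lock keeps advancing, whatever the adversary does. We extend the marked Poisson process to negative times and number its points so that $T_0<0<T_1$. Points with $n\le0$ create no blocks and serve only to make our definitions stationary. We write $N(t,t']$ for the number of points in $(t,t']$.

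Let $\pr^\circ$ be the law under which the vectors $(T_n-T_{n-1},\omega_n,\xi_n,U_n)$, $n\in\mathbb Z$, are i.i.d.\ with $\mathrm{Exp}(1)$ gaps. Under $\pr$, the sequence re-indexed from $N_x$, for a fixed time $x$, differs from this only in that the gap containing $x$ is size-biased. By Cauchy--Schwarz, every event $E$ for the re-indexed sequence satisfies
\begin{equation}\label{eq:palm}
\pr(E)\le\sqrt{2\pr^\circ(E)}.
\end{equation}

\subsection{The Anchors}\label{sec:anchors}

Call $n$ \emph{informed} if
\[
\omega_n=1,\qquad \xi_n<y_0,\qquad T_n-T_{n-r_0}\ge2y_0,\qquad U_m>\eta\ \text{ for }n-r_0<m<n.
\]
We choose the integer $r_0$ large, and then $\eta$ small, so that $\pr^\circ(n\text{ is informed})>1/2$. The past of an informed block $n$ contains $O_{T_n-y_0}$, and hence every informed block $m\le n-r_0$. In particular it contains every earlier informed key.

Put $Y_n=0$ if $U_n>\eta$. Otherwise put $Y_n=1$ if $n$ is informed and $Y_n=-1$ if not. Under $\pr^\circ$, the variable $Y_n$ has positive mean and depends only on the indices in $(n-r_0,n]$. Call $n$ a \emph{pivot} if $Y$ has a positive sum on every finite interval of integers containing $n$.

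\begin{lemma}\label{lem:pivot}
Pivots have positive probability under $\pr^\circ$. If $n\ge1$ is a pivot and $b>n$ is informed, then the chain of $\topk(\past(b))$ contains $n$.
\end{lemma}

\begin{proof}
By the strong law, there is an integer $B$ such that, in either direction from a given index, the partial sums of $Y$ stay at or above $-B$ with positive probability. Let $M=B+r_0+1$ and consider three events:
\begin{itemize}
\item all sums over $(m,-Mr_0]$ are at least $-B$;
\item $Y_{ir_0}=1$ for $-M<i\le M$;
\item all sums over $((M+1)r_0,m]$ are at least $-B$.
\end{itemize}
They have positive probability and depend on disjoint sets of indices. The second forces all other $Y_n$ with $n\in(-Mr_0,Mr_0]$ to vanish. Together they make $0$ a pivot.

We prove the second claim by induction on $b$. Let $u=\topk(\past(b))$, and let $a$ be the latest member of its chain that is an informed key or the root. If $a=n$ we are done, and if $a>n$ we apply the induction hypothesis to $a$. Suppose that $a<n$. By the choice of $a$,
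\[
h(u)\le h(a)+\#\{m\in(a,b):Y_m=-1\}.
\]
Each informed key is higher than all earlier ones, and those before $b$ lie in $\past(b)$. Hence
\[
h(u)\ge h(a)+\#\{m\in(a,b):Y_m=1\}.
\]
So $Y$ has a nonpositive sum on $(a,b)$, an interval containing the pivot $n$. This is impossible.
\end{proof}

By the ergodic theorem there are infinitely many pivots $n\ge1$. They are informed keys, so their chains are nested and form one infinite chain $\cC$. Let $a_j$ be the member of $\cC$ with height $jL$. Then $a_0=0$ and $a_{j+1}-a_j\ge L$.

Call $n$ \emph{good} if it is informed and $[n-r,n)$ contains a pivot. Let $\Gamma(m,n]$ be the number of good indices in $(m,n]$. By ergodicity, we can choose $r\ge r_0$ and then $L$ so that
\[
\gamma:=\pr^\circ(n\text{ is good})>\tfrac12,\qquad \lambda:=1+6r^2/L<2\gamma .
\]
This fixes the parameters of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:ld}
For each $\delta>0$ there are $c,C>0$ such that $\pr^\circ(\Gamma(0,k]<(\gamma-\delta)k)\le Ce^{-c\sqrt k}$ for all $k\ge1$.
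\end{lemma}

\begin{proof}
We use Hoeffding's inequality for dependent variables~\cite{Hoeffding}: a sum of $k\ge m$ terms of a stationary $m$-dependent sequence with values in $[-1,1]$ falls $\delta k$ below its mean with probability at most $e^{-c\delta^2k/m}$.

Define $\Gamma'$ like $\Gamma$, but test pivots only on intervals of length at most $\sqrt k$. Its summands have mean at least $\gamma$ and are $O(\sqrt k)$-dependent, so the bound holds for $\Gamma'$. If $\Gamma'(0,k]\ne\Gamma(0,k]$, then $Y$ has a nonpositive sum on an interval of length greater than $\sqrt k$ that meets $(-r,k]$. This has probability at most $\sum_{m>\sqrt k}(k+r+m)Ce^{-cm}$.
\end{proof}

For a good block $b\ge1$, let $\base(b)$ be the last pivot before $b$, or the root if that pivot is not positive. Then $\base(b)\in\cC$ and $b-r\le\base(b)<b$. By Lemma~\ref{lem:pivot}, the chain of $\topk(\past(b))$ contains $\base(b)$, and it has fewer than $r$ later members. Define
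\[
G_j:=\#\{\text{good blocks }b\in\past(a_{j+1}),\ b\ge1:\ \anchor(\past(b))=a_j\}.
\]

\begin{lemma}\label{lem:count}
For $k\ge1$, at most $rk$ good blocks $b>a_j$ have a base of height below $jL+k$. Moreover,
\[
\Gamma(a_j,a_{j+1}]-3r^2\le G_j\le K/2 .
\]
\end{lemma}

\begin{proof}
Such a block $b$ lies in $(n,n+r]$, where $n=\max(\base(b),a_j)$ is one of the $k$ members of $\cC$ with height in $[jL,jL+k)$. This proves the first claim. Good blocks in $(a_j,a_{j+1}]$ have bases of height below $(j+1)L$, so $G_j\le\Gamma(a_j,a_{j+1}]\le rL$.

All but $r^2$ of these blocks have a base of height at least $jL+r$. For them, $h(\topk(\past(b)))-r$ lies in $[jL,(j+1)L)$, so the anchor is $a_j$. Let $b^*$ be the last good block in $(a_j,a_{j+1}]$, if there is one. Its base lies in $\past(a_{j+1})$, and the past of that base contains every good block $b$ with $1\le b\le b^*-r-r_0$. So at most $2r$ good blocks of the interval are missing from $\past(a_{j+1})$. Finally, $r^2+2r\le3r^2$.
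\end{proof}

\subsection{The Potential}

Fix a set $\cU$ of blocks that contains the root and the parent of each of its other members. For $X\subseteq[n]:=\{1,\dots,n\}$, the \emph{score} of a vertex $v$ is $w_{[n]\setminus X}(v)-\lead_X(v)$. It compares the votes under $v$ that $X$ has not counted with the lead that they would have to overcome. Let $\Phi(X,n)$ be the largest score of a vertex in $\spine(X)\cap\cU$. Clearly
\begin{equation}\label{eq:step}
\Phi(X,n+1)\le\Phi(X,n)+1 .
\end{equation}

\begin{lemma}\label{lem:mono}
Let $X\subseteq X'\subseteq[n]$. Then $\Phi(X',n)\le\Phi(X,n)$. If $\Phi(X,n)<-K$, then $\spine(X)$ leaves $\cU$, and its first vertex $a$ outside $\cU$ satisfies $\lock(X')\succeq a$.
\end{lemma}

\begin{proof}
Let $v\in\spine(X')\cap\cU$, and let $u$ be the last vertex of $\spine(X)$ with $v\succeq u$. Then $u\in\cU$. Put $k=w_{X'\setminus X}(u)$. If $u=v$, passing from $X$ to $X'$ lowers the uncounted weight of $v$ by $k$ and its lead by at most $k$, so its score does not increase. If $u\ne v$, then $\spine(X')$ leaves $u$ through a child that is not on $\spine(X)$, which forces $k\ge\lead_X(u)$. The score of $v$ for $X'$ is then at most
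\[
w_{[n]\setminus X'}(u)=w_{[n]\setminus X}(u)-k\le\Phi(X,n).
\]

If $\Phi(X,n)<-K$, each $v\in\spine(X)\cap\cU$ has $\lead_X(v)>K+w_{[n]\setminus X}(v)$. Thus $v$ is not the tip, and its successor on the spine still leads by more than $K$ in $X'$.
\end{proof}

The next lemma is the central step. Either the good blocks all vote for their anchor, or a competing subtree has gained more than $K$ votes. In both cases the potential falls. Write
\[
\Phi_j:=\Phi(\past(a_j),a_j),\qquad d_j:=a_{j+1}-a_j-2G_j,
\]
so that $\Phi_0=0$.

\begin{lemma}\label{lem:lindley}
If $a_j\notin\cU$, then $\Phi_{j+1}\le\Phi_j+d_j$. If $a_j\in\cU$, then $\Phi_{j+1}\le\max(\Phi_j,K)+d_j$.
\end{lemma}

\begin{proof}
Write $a=a_j$ and $n=a_{j+1}$. For any subset of $[n]$, a vertex $v\succeq a$ has score at most
\[
w_{[n]}(a)\le n-a\le K+d_j,
\]
by Lemma~\ref{lem:count}. Such a vertex can lie in $\cU$ only if $a\in\cU$. This settles the case $j=0$.

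Let $j\ge1$ and $X=\past(a)$. The tree path to $a$ is $\spine(X)$ followed by $a$. By~\eqref{eq:step}, we have $\Phi(X,n)-2G_j\le\Phi_j+d_j$. In view of Lemma~\ref{lem:mono}, it suffices to find a set $X'$ with $X\subseteq X'\subseteq\past(n)$ such that
\begin{equation}\label{eq:goal}
\text{every $v\in\spine(X')\cap\cU$ satisfies $v\succeq a$ or has score at most $\Phi(X,n)-2G_j$ for $X'$.}
\end{equation}

\textbf{Case 1:} All the blocks counted by $G_j$ vote for $a$. Add them to $X$ to form $X'$. The new spine is the old one, followed by $a$ if $G_j>0$. At every vertex of the old spine, the uncounted weight falls by $G_j$ and the lead rises by $G_j$. This gives~\eqref{eq:goal}.

\textbf{Case 2:} One of these blocks, with past $V$, does not vote for $a$. Then $X\subseteq V\subseteq\past(n)$ and $a\not\succeq\lock(V)$. Let $u$ be the last common vertex of the tree paths to $a$ and to $\lock(V)$, and let $u'$ be the child of $u$ on the second path. Form $X'$ by adding to $X$ the blocks of $V$ that vote under $u'$. Let $k=w_V(u')-w_X(u')$ be the number of blocks added. We claim that
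\[
k>K+\lead_X(u).
\]
If $u$ is $a$ or $\tip(X)$, all children of $u$ have weight $0$ in $X$, and $k=w_V(u')>K$. Otherwise $u$ has a successor $u''\ne u'$ on $\spine(X)$, and
\[
k>K+w_V(u'')-w_X(u')\ge K+w_X(u'')-w_X(u')\ge K+\lead_X(u).
\]

All added votes are under $u$, so $\spine(X')$ passes through $u$. The vertices before $u$ lie on $\spine(X)$, and their scores fall by $2k\ge2G_j$. It remains to consider $v\in\cU$ with $v\succeq u$. If $u=a$, then $v\succeq a$. Otherwise $u\in\spine(X)\cap\cU$, and the score of $v$ for $X'$ is at most
\[
w_{[n]\setminus X}(u)-k<\Phi(X,n)-K\le\Phi(X,n)-2G_j .
\]
This gives~\eqref{eq:goal} again.
\end{proof}

By Lemma~\ref{lem:count} and $a_{j+1}-a_j\ge L$, we have $d_j\le\lambda(a_{j+1}-a_j)-2\Gamma(a_j,a_{j+1}]$. Iterating the Lindley-type recursion of Lemma~\ref{lem:lindley} therefore yields
\begin{equation}\label{eq:iterate}
\Phi_j\le K+\max_{i\le j:\ a_i\in\cU}\bigl\{\lambda(a_j-a_i)-2\Gamma(a_i,a_j]\bigr\}.
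\end{equation}

\subsection{The Lock}

\begin{proposition}\label{prop:settle}
Let $y\ge y_0$. There are variables $W_x\ge3y$, each given by the same function of the marked Poisson process seen from time $x$, such that $\pr(W_x>z)\le Ce^{-c\sqrt z}$ and the following holds almost surely. For every adversary and every integer $x\ge1$, there is a block $v_x$ such that:
\begin{enumerate}
\item $v_x$ is the first block with date at least $x$ on the tree path to $v_x$;
\item $\lock(V)\succeq v_x$ whenever $t\ge x+W_x$ and $V\supseteq O_{t-2y}$ is a view whose blocks were mined by time $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\cU=\{v:\phi(v)<x\}$. Let $\nu$ be the first pivot greater than $N_x+r_0$. It is informed, so $T_\nu-y_0>x$ and $O_x\subseteq\past(\nu)$. Since $\nu\in\cC$, every $a_i\in\cU$ satisfies $a_i<\nu$.

Consider a time $t$ with $N_{t-3y}\ge\nu$. Let $j$ be the largest index with $a_j\in O_{t-2y}$, and put $X_t=\past(a_j)$. A good block mined by time $t-3y$ has its base in $O_{t-2y}$, so the base has height below $(j+1)L$. By Lemma~\ref{lem:count}, at most $K/2$ such blocks come after $a_j$. Now~\eqref{eq:step} and~\eqref{eq:iterate} give
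\begin{equation}\label{eq:free}
\Phi(X_t,N_t)\le2K+\sup_{m\le\nu}\bigl\{\lambda(N_t-m)-2\Gamma(m,N_{t-3y}]\bigr\}.
\end{equation}
The right side does not depend on the adversary. Let $W_x$ be the least integer $w\ge3y$ such that, for all $t\ge x+w$, we have $N_{t-3y}\ge\nu$ and the right side of~\eqref{eq:free} is below $-K$.

For $t\ge x+W_x$, let $v(t)$ be the first vertex of $\spine(X_t)$ outside $\cU$. By Lemma~\ref{lem:mono} it exists, and $\lock(X')\succeq v(t)$ whenever $X_t\subseteq X'\subseteq[N_t]$. This covers the views in the statement. It also covers $X'=X_{t'}$ for $t\le t'\le t+2y$, whence $v(t')=v(t)$. So $v(t)$ is constant, and we call it $v_x$.

It remains to bound $W_x$. Fix $\delta\in(0,\gamma)$ with $\lambda(1+\delta)<2(\gamma-\delta)(1-\delta)$. Let $Q$ be the least positive integer such that, for all real $z\ge Q$ and all integers $k\ge Q$,
\[
|N(x,x+z]-z|\le\delta z,\qquad \min\bigl\{\Gamma(N_x-k,N_x],\ \Gamma(N_x,N_x+k]\bigr\}\ge(\gamma-\delta)k .
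\]
By Poisson tail bounds, Lemma~\ref{lem:ld} and~\eqref{eq:palm}, we have $\pr(Q>z)\le Ce^{-c\sqrt z}$. A good index above $N_x+2r$ is preceded by a pivot above $N_x+r_0$, so $\nu-N_x\le CQ$.

In~\eqref{eq:free}, compare each term of the supremum with the term $m=N_x$. A term with $m<N_x$ exceeds it by at most $\lambda Q$, and a term with $m>N_x$ exceeds it by at most $2(\nu-N_x)$. Once $(1-\delta)(t-x-3y)\ge Q$, the term $m=N_x$ is at most
\[
\lambda(1+\delta)(t-x)-2(\gamma-\delta)(1-\delta)(t-x-3y),
\]
which decreases linearly in $t$. Hence $W_x\le CQ$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Safety and Latency}

Call a point \emph{prompt} if it is honest with delay less than $y$, and \emph{rogue} otherwise. Let $H(t,t']$ and $A(t,t']$ count the prompt and the rogue points in $(t,t']$, both being $0$ if $t'\le t$. These are independent Poisson processes with rates $\alpha_y$ and $\beta_y$. A prompt block mined at time $t$ has $O_{t-y}$ in its past and belongs to $O_{t+y}$. In particular it is timely.

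Let $J_t$ be the number of rogue points between the last prompt point before $t$ and $t$, so that $\pr(J_t=k)=\alpha_y\beta_y^k$. A block $v$ with date $i$ has in its past every prompt block mined by time $i-y$. Consequently,
\begin{equation}\label{eq:premine}
\text{at most $J_{i-y}$ blocks voting under $v$ are mined by time $i-y$.}
\end{equation}

\subsection{Safety}

For integers $0\le i\le t$, define
\begin{align*}
F_t&:=\sup_{z\ge0}\bigl\{A(t+2y,t+2y+z]-H(t,t+z]\bigr\},\\
Z(i,t)&:=J_{i-y}+A(i-y,t+2y]+H(t-y,t]+F_t .
\end{align*}
The four summands are independent. The gambler's ruin formula gives $\pr(F_t\ge z)\le e^{-\theta z}$ for all real $z$. Also $\E e^{\theta J_t}=e^\theta$, $\beta_y(e^\theta-1)=\alpha_y-\beta_y$ and $\alpha_y(e^\theta-1)=(\alpha_y-\beta_y)e^\theta$. Conditioning on the first three summands and using~\eqref{eq:threshold}, we get
\[
\pr\bigl(Z(i,t)\ge\Theta(i,t)\bigr)\le e^{-\theta\Theta(i,t)+(\alpha_y-\beta_y)(t-i)+\kappa}=\frac{\eps}{(t-i+2)^2(t-s+2)^2}.
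\]
These bounds sum to less than $\eps$. So with probability at least $1-\eps$,
\begin{equation}\label{eq:event}
Z(i,t)<\Theta(i,t)\qquad\text{for all integers $t\ge s$ and $0\le i\le t$}.
\end{equation}

Assume~\eqref{eq:event}, and suppose that $a$ passes at time $t$. Let $t'\ge t$, and let $V\supseteq O_{t'-y}$ be a view whose blocks were mined by time $t'$. We claim that $\lock(V)\succeq a$, provided that all prompt blocks of $V$ mined after $t$ vote under $a$.

Fix an edge $(v,v')$ on the path to $a$, and put $i=\phi(v)\le t$. The prompt blocks mined in $(t,t'-2y]$ lie in $V$, so
\[
w_V(v')\ge w_{O_{t-y}}(v')+H(t,t'-2y].
\]
The blocks of $V$ that vote under a sibling of $v'$ are of three kinds:
\begin{itemize}
\item prompt blocks mined by time $t-y$, which are timely members of $O_t$ and are subtracted in~\eqref{eq:test};
\item prompt blocks mined in $(t-y,t]$, of which there are at most $H(t-y,t]$;
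\item rogue blocks, of which there are at most $J_{i-y}+A(i-y,t']$ by~\eqref{eq:premine}.
\end{itemize}
We also have $A(i-y,t']-H(t,t'-2y]\le A(i-y,t+2y]+F_t$. By~\eqref{eq:test}, the weight of $v'$ in $V$ therefore exceeds the total weight of its siblings by at least $K+\Theta(i,t)-Z(i,t)>K$. This proves the claim.

Apply the claim to the pasts of the prompt blocks mined after $t$, in order. By induction they all vote under $a$, so the proviso always holds. Taking $V=O_{t'}$ shows that the merchant's ledger begins with $\Lambda(a)$ at all times $t'\ge t$. Hence the protocol is $\eps$-safe.

\subsection{Latency}

Let $x=\lfloor s\rfloor+1$ and take $a=v_x$ from Proposition~\ref{prop:settle}. Its past contains $O_x$, and hence the payment. Let $t\ge x+W_x$ be an integer. Then $\lock(O_t)\succeq a$, so $a\in O_t$. We bound the time at which $a$ passes.

Fix an edge $(v,v')$ on the path to $a$, and put $i=\phi(v)<x$. For large $t'$, both $a$ and $v_{i+1}$ lie on the path to $\lock(O_{t'})$. Since $\phi(v_{i+1})>\phi(v)$, it follows that $v_{i+1}\succeq v'$. Put $t_i=i+1+W_{i+1}$. By Proposition~\ref{prop:settle}, every timely block that reaches the merchant at time $t_i$ or later votes under $v'$.

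This has two consequences. First, the timely blocks voting under a sibling of $v'$ were mined before $t_i$, so by~\eqref{eq:premine} there are at most $J_{i-y}+N(i-y,t_i]$ of them. Second, the prompt blocks mined in $(t_i,t-2y]$ lie in $O_{t-y}$ and vote under $v'$. The left side of~\eqref{eq:test} is therefore at least
\[
H(i,t-2y]-B_i,\qquad\text{where } B_i:=J_{i-y}+2N(i-y,t_i].
\]
The $B_i$ are identically distributed. They have a finite second moment, because $W_{i+1}$ and $\sup_{z\ge1}N(i-y,i-y+z]/z$ have all moments.

Define $S(t,t']:=\theta H(t,t']-(\alpha_y-\beta_y)(t'-t)$, which has mean $D_y(t'-t)$. Put $z=t-x-2y\ge0$. Then $t-i+2\le C(x-i+1)(1+z)$ and $t-s+2\le C(1+z)$. Comparing with~\eqref{eq:threshold}, we see that $a$ passes at time $t$ if
\begin{equation}\label{eq:pass}
S(x,x+z]\ge\ell+4\log(1+z)+\Xi,
\end{equation}
where, for a suitable constant $C$,
\[
\Xi:=C+\max_{0\le i<x}\bigl(\theta B_i+2\log(x-i+1)-S(i,x]\bigr)_+ .
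\]
Writing $k=x-i$, we have
\[
\Xi\le C+\sum_{k=1}^{x}\bigl(\theta B_{x-k}-\tfrac13D_yk\bigr)_++\sup_{k\ge0}\bigl\{\tfrac23D_yk-S(x-k,x]\bigr\}.
\]
The sum has bounded mean because $\E B_0^2<\infty$. The supremum is the maximum of a random walk with negative drift and increments bounded above. Hence $\E\Xi\le C$, uniformly in $x$.

Let $\sigma$ be the first $z\ge0$ with $S(x,x+z]\ge\ell+4\log(1+z)$. The jumps of $S$ have size $\theta$. By Wald's identity and Jensen's inequality, $m=\E\min(\sigma,M)$ satisfies
\[
D_ym\le\ell+\theta+4\log(1+m)
\]
for every $M<\infty$. Since $\ell\ge1$, this gives first $m\le C\ell$ and then
\[
\E\sigma\le(\ell+4\log\ell)/D_y+C .
\]
By the strong Markov property, the law of
\[
\Xi':=\sup_{z\ge0}\bigl\{\tfrac12D_yz+4\log(1+z)-S(x+\sigma,x+\sigma+z]\bigr\}
\]
does not depend on $\ell$ or $x$. Its mean is finite, since the drift is again negative. As $\log(1+\sigma+z)\le\log(1+\sigma)+\log(1+z)$, condition~\eqref{eq:pass} holds for all $z\ge\sigma+2(\Xi+\Xi')/D_y$. Therefore
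\[
\tau-s\le\sigma+2(\Xi+\Xi')/D_y+W_x+2y+2 .
\]
Taking expectations completes the proof. \qed

\subsection{Further Comments}

The event~\eqref{eq:event} and the final bound on $\tau-s$ depend only on the marked Poisson process. Theorem~\ref{thm:main} thus holds even against an adversary who knows all future mining times, delays and hashes. Since $s$ is arbitrary, it also covers any amount of mining in advance of the payment.

The safety proof gives agreement between nodes as well. On the event~\eqref{eq:event}, at every time $t\ge\tau$, each node whose view contains $O_{t-y}$ has a ledger that begins with the confirmed list.

Finally, the safety proof makes no use of the anchors. A failure of the slow chain can postpone a confirmation but cannot undo one. This is why its much weaker error bounds affect only the constant $C_y$.

\section{Future Work}

For known, constant mining rates and i.i.d.\ delays, we have found the first-order optimal expected confirmation time over the protocols of Section~\ref{sec:model}. Three questions remain.
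\begin{enumerate}
\item How small can the additive cost of delay be made?
\item What is the optimal deadline in the presence of delay?
\item Can the optimum be attained without knowledge of the delay law?
\end{enumerate}

The first question decides whether the limit is approached at practical levels of risk. We have made no attempt to optimize $r$, $L$ or $C_y$, and our model places no limit on bandwidth.

For the second, Proposition~\ref{prop:deadline} gives a lower bound that ignores finite delays, and we do not have a matching protocol. A rare long tie costs little in expectation, but it may determine the tail of the time to consensus.

For the third, our attachment and ledger rules need only one quantile of the delay law. Removing this dependence would seem to require that the rate of the slow chain be inferred from the DAG itself.

\end{document}
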